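# The Price of Acceleration in Simultaneous Perturbation Stochastic Approximation: Sharp Error Floors and Optimal Dithering

Claude

*Autonomous unpublished manuscript*

*Abstract*— **To follow a moving optimum, Simultaneous Perturbation Stochastic Approximation (SPSA) keeps its probing amplitude $\beta$ constant. This leaves an error floor even without noise or drift. We determine how the floor depends on acceleration and on the law of the perturbation. Consider $L$-smooth functions with condition number $\kappa$, and all algorithms that pass the SPSA estimates through a scalar linear time-invariant filter, may dither the probing point, and respond $A$ times faster than plain SPSA, $1\le A\lesssim\sqrt\kappa$. The least worst-case floor is of order $L\beta^2A^{1-\gamma}\kappa^{\gamma}$. Here $\gamma=1/(m-2)$, and $m$ is the lowest degree at which the moments of the perturbation are not rotation invariant. For Bernoulli perturbations this is $L\beta^2\sqrt{A\kappa}$, with constants independent of the dimension. Without dither, and under an explicit gain condition, Accelerated SPSA has the larger floor $L\beta^2\kappa$. For slow drift and unknown-but-bounded noise, dithering improves the optimally tuned tracking loss by the factor $\kappa^{1/5}$, and this is sharp.**

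## I. INTRODUCTION

SPSA [1] estimates a gradient from two function values measured along a random direction. Because the direction is independent of the measurement errors, the method can track a drifting minimizer under arbitrary bounded noise [2]. Erofeeva, Granichin, Tursunova, Sergeenko and Jiang [3] added Nesterov's acceleration to this scheme. They use Bernoulli perturbations of constant amplitude $\beta$ and assume no smoothness beyond a Lipschitz gradient. Their error bound contains a term of order $\kappa L\beta^2$ that remains when noise and drift vanish.

This term cannot be tuned away, since reducing $\beta$ amplifies the noise. It is also largest on ill-conditioned problems, where acceleration is most wanted. We therefore ask: *what is the smallest floor compatible with a given amount of acceleration, and does the Bernoulli law affect it?*

The usual comparisons of perturbation laws let $\beta\to0$. In that limit the Bernoulli law is optimal among the classical SPSA laws [4], and all isotropic laws of fixed length give the same, minimal, variance [5]. At fixed $\beta$, the uniform law on the sphere produces the gradient of a smoothed convex function [6], so its bias costs only $O(L\beta^2)$; see, e.g., [7]. The closest work to ours is that of Ohzeki [8], who computes the Fourier multiplier of Bernoulli SPSA and observes that its mean field need not be a gradient. Spherical designs are used in [9] to build deterministic gradient estimates.

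Two other ideas enter our results. Acceleration is known to accumulate the errors of an inexact oracle [10], and lower bounds for biased oracles are given in [11]. There the oracle is chosen adversarially, whereas here it is the SPSA estimate itself. Adding a second, wider perturbation, which we call dither, appears in [12] as a tool for nonsmooth problems. To our knowledge, no matching bounds on the floor in terms of conditioning, speed and perturbation law were known.

The contributions are the following:

- a lower bound on the floor for every symmetric isotropic law on the sphere, every scalar linear time-invariant filter, and every zero-mean dither, including adaptive ones;
- a dithered Accelerated SPSA that attains this bound, with a tracking guarantee under unknown-but-bounded noise;
- a proof that the term $\kappa L\beta^2$ is attained without dither, and the sharp order of the tracking loss in both cases.

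Section II fixes notation, and Section III defines the algorithms and their speed. Section IV states the theorems, Section V applies them to slow drift, and Section VI concludes. All proofs are in the Appendix.

## II. PRELIMINARIES

Let $d\ge2$. A *perturbation law* $P$ is the law of a random unit vector $\Delta\in\mathbb R^d$ that is symmetric and satisfies $\mathbb E\Delta\Delta^{\mathrm T}=I/d$. Define

$$m=\min\{j:\ \mathbf a\mapsto\mathbb E\langle \mathbf a,\Delta\rangle^j\text{ is not constant on the unit sphere}\},\qquad \gamma=\frac1{m-2}.$$

The moments of $P$ of degree below $m$ are those of the uniform law. In other words, $P$ is a weighted spherical design of strength $m-1$. For the uniform law $m=\infty$ and $\gamma=0$. For any other law, $m$ is even and at least $4$.

The *Bernoulli law* has independent coordinates $\pm1/\sqrt d$. It satisfies $\mathbb E\langle\mathbf a,\Delta\rangle^4=(3-2\sum_i a_i^4)/d^2$, so $m=4$ and $\gamma=1/2$.

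The positive constants $c,C$, and those hidden in $\asymp$, depend only on $P$. **For the Bernoulli law they are absolute, and in particular independent of $d$.** Convolution of sequences is denoted by $*$, with undefined terms set to zero.

## III. PROBLEM STATEMENT

### A. Measurements

At time $t$ we measure an unknown function $f_t$ at one point, with noise $v_t$. Block $n$ consists of the times $2n-1$ and $2n$. Given a center $\mathbf x_n$ and a perturbation $\Delta_n\sim P$, we form

$$y_{2n}=f_{2n}(\mathbf x_n+\beta\Delta_n)+v_{2n},\qquad y_{2n-1}=f_{2n-1}(\mathbf x_n-\beta\Delta_n)+v_{2n-1},$$

$$\mathbf g_n=d\,\Delta_n\frac{y_{2n}-y_{2n-1}}{2\beta}.$$

Let $F_n=(f_{2n-1}+f_{2n})/2$ have minimizer $\theta_n$. The *steady-state loss* is

$$\mathcal E=\limsup_{n\to\infty}\mathbb E\,[F_n(\mathbf x_n)-F_n(\theta_n)].$$

The *floor* is its worst-case value over time-invariant functions measured without noise.

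We write $\mathcal F_{n-1}$ for the $\sigma$-algebra of events preceding block $n$. The functions $f_t$ may be random, but they are all $\mathcal F_0$-measurable and $\theta_1$ is bounded.

### B. Linear SPSA Algorithms and Their Speed

A *linear SPSA algorithm* has the form

$$\tilde{\mathbf x}_n=-\sum_{j=1}^{n-1}K_{n-j}\,\mathbf g_j,\qquad \mathbf x_n=\tilde{\mathbf x}_n+\zeta_n. \tag{1}$$

Here $\tilde{\mathbf x}_n$ is the estimate and $K_1,K_2,\dots$ are arbitrary real numbers. This covers any number of momentum or averaging states with constant coefficients. The *dither* $\zeta_n$ is drawn by the algorithm from a law that may depend on the earlier $\Delta_j,\mathbf g_j,\zeta_j$. We require $\mathbb E[\zeta_n|\mathcal F_{n-1}]=0$ and $\sup_n\mathbb E\|\zeta_n\|^2<\infty$.

Speed is measured on the flattest admissible function $\frac\mu2\|\mathbf x-\theta_n\|^2$. Run the filter in (1) with exact gradients $\mathbf g_n=\mu(\tilde{\mathbf x}_n-\theta_n)$. The *lag* $\Lambda$ is the supremum of $\|\tilde{\mathbf x}_n-\theta_n\|$ over all $n$ and all paths with $\theta_0=0$ and $\|\theta_n-\theta_{n-1}\|\le1$.

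Plain SPSA has $K_i\equiv h$. It is mean-square stable on $\frac L2\|\mathbf x\|^2$ only if $h<2/(dL)$, and then $\Lambda=1/(\mu h)>d\kappa/2$, where $\kappa=L/\mu$. Accordingly, an algorithm has *speed-up* $A$ if

$$\Lambda\le d\kappa/A.$$

Full Nesterov acceleration corresponds to $A\asymp\sqrt\kappa$.

### C. Example

Take the Bernoulli law in the plane, $\mathbf a=(2,1)/\sqrt5$ and $\mathbf u=(1,-2)/\sqrt5$. Let $f(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\varphi(\langle\mathbf a,\mathbf x\rangle)$, where

$$\varphi(s)=\frac L4s^2+\varepsilon L\ell^2\Big(\sin\frac s\ell-\frac s\ell\Big),\qquad 0<\varepsilon\le\frac14 . \tag{2}$$

This is a narrow convex valley along $\mathbf u$ with rippled walls. The computation in Lemma 1 gives

$$\mathbb E\langle\mathbf u,\mathbf g\rangle=\mu\langle\mathbf u,\mathbf x\rangle+\varepsilon L\ell\,\frac{2\sin^3\lambda}{5\lambda}\cos\frac{\langle\mathbf a,\mathbf x\rangle}{\ell},\qquad\lambda=\frac{\beta}{\sqrt{10}\,\ell}.$$

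The ripples push the estimate along the valley, where only the weak curvature $\mu$ resists. Dither of width $\ell$ averages this force out. However, it also makes $\mathbf g_n$ noisier, and a faster filter passes more of that noise. The theorems below quantify this conflict.

## IV. MAIN RESULT

*Assumption 1:* Each $f_t$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge4$.

*Assumption 2:* $\|\nabla f_{t+1}(\mathbf x)-\nabla f_t(\mathbf x)\|\le\delta$ for all $t$ and $\mathbf x$.

*Assumption 3:* $\Delta_n$ is independent of $(\mathcal F_{n-1},\zeta_n,v_{2n-1},v_{2n})$, and

$$|v_{2n}-v_{2n-1}+f_{2n}(\theta_n)-f_{2n-1}(\theta_n)|\le\sigma .$$

Thus a change of level between the two measurements counts as noise. The noise need not have zero mean or be independent over time.

### A. Dithered Accelerated SPSA

Choose $\alpha\in(0,1)$, $0<h\le H$ and $\rho\ge0$. Starting from $\hat\theta_1=\mathbf z_1=0$, iterate

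$$\begin{cases}\tilde{\mathbf x}_n=(\hat\theta_n+\alpha\mathbf z_n)/(1+\alpha),\\ \mathbf x_n=\tilde{\mathbf x}_n+\zeta_n,\qquad \zeta_n\sim\mathcal N(0,\rho^2I/d),\\ \hat\theta_{n+1}=\tilde{\mathbf x}_n-h\mathbf g_n,\\ \mathbf z_{n+1}=(1-\alpha)\mathbf z_n+\alpha\tilde{\mathbf x}_n-H\mathbf g_n .\end{cases} \tag{3}$$

This is a linear SPSA algorithm. For $\rho=0$ it is the algorithm of [3] with stationary parameters, after rescaling the gains by $d$.

### B. Convergence Analysis

**Theorem 1.** Let $\kappa\ge4$.

a) For every $A\in[1,\kappa]$ there is a time-invariant $f$ satisfying Assumption 1, with minimizer $\theta$, on which every linear SPSA algorithm with speed-up $A$ has, without noise,

$$\limsup_n\ \mu\,\mathbb E\|\tilde{\mathbf x}_n-\theta\|^2\ge cL\beta^2A^{1-\gamma}\kappa^{\gamma}.$$

b) There is such an $f$ on which every linear SPSA algorithm with finite lag has $\mathcal E\ge cL\beta^2\kappa^\gamma$.

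**Theorem 2.** Let Assumptions 1–3 hold and $d\delta\le\mu\beta$. Run (3) with

$$\alpha\le\frac1{18d\sqrt\kappa},\qquad h=\frac{\alpha}{\sqrt{\mu L}},\qquad H=\frac{2\alpha}\mu . \tag{4}$$

Then $\Lambda\le C_0/\alpha$ for an absolute constant $C_0$, and

$$\mathcal E\le C\Big[(1+\alpha d\kappa)L(\beta^2+\rho^2)+\kappa L\beta^2\min\Big\{1,\frac\beta\rho\Big\}^{2m-6}+\frac{\alpha d^2\sigma^2}{\mu\beta^2}+\frac{\delta^2}{\mu\alpha^2}\Big].$$

The second term is absent for the uniform law.

These two bounds match.

**Corollary 1.** For $1\le A\le\sqrt\kappa/(18C_0)$, the infimum of the floor over linear SPSA algorithms with speed-up $A$ is

$$\asymp\ L\beta^2A^{1-\gamma}\kappa^\gamma .$$

This order is attained by (3)–(4) with $\alpha=C_0A/(d\kappa)$ and $\rho^2=\beta^2(\kappa/A)^\gamma$. The same holds with the loss replaced by $\mu\|\tilde{\mathbf x}_n-\theta\|^2$.

Without dither, the value of $m$ no longer matters unless it is infinite.

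**Theorem 3.** Let $P$ be non-uniform and $\kappa\ge4$. There is a time-invariant $f$ satisfying Assumption 1 such that, without noise, algorithm (3) with $\rho=0$ and any gains obeying

$$dL\Big(h+\frac{\alpha H}{2\alpha+hL}\Big)\le\frac1{128} \tag{5}$$

has $\limsup_n\mu\,\mathbb E\|\tilde{\mathbf x}_n-\theta\|^2\ge c\kappa L\beta^2$. The same bound holds for $\hat\theta_n$.

*Remark:* The tuning (4) satisfies (5) whenever $\alpha\le1/(384d\sqrt\kappa)$, so (5) allows full acceleration. For these gains, Theorem 2 with $\rho=0$ shows that Theorem 3 is sharp.

## V. APPLICATION TO SLOW DRIFT

With noise and drift, the amplitude $\beta$ must also be optimized. The floor then determines how the tracking loss depends on $\kappa$.

**Corollary 2.** Fix $P,\mu,L$ and $\sigma>0$, and let $\delta>0$ be sufficiently small. Take the worst case of $\mathcal E$ under Assumptions 1–3. Its infimum over $\beta$ and all linear SPSA algorithms with finite lag is

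$$\asymp\ \mu^{-1/5}\big(d^2\sigma^2\delta\,\kappa^{1+\gamma}\big)^{2/5}.$$

For non-uniform $P$, the infimum over $\beta$ and the undithered algorithms (3) satisfying (5) is given by the same formula with $\gamma$ replaced by $1$.

The table lists the resulting powers of $\kappa$, each sharp in its class. Floors are in units of $L\beta^2$.

| Perturbation | Floor, $A=1$ | Floor, $A\asymp\sqrt\kappa$ | Tracking loss |
|---|---|---|---|
| Bernoulli, (3) and (5), no dither | $\kappa$ | $\kappa$ | $\kappa^{4/5}$ |
| Bernoulli, best dither | $\kappa^{1/2}$ | $\kappa^{3/4}$ | $\kappa^{3/5}$ |
| Regular hexagon ($d=2$, $m=6$), best dither | $\kappa^{1/4}$ | $\kappa^{5/8}$ | $\kappa^{1/2}$ |
| Uniform on the sphere | $1$ | $\kappa^{1/2}$ | $\kappa^{2/5}$ |

## VI. CONCLUSIONS

We have found the sharp trade-off between speed and steady-state accuracy for linear SPSA algorithms. Its exponents depend on the perturbation law only through the degree of its first anisotropic moment. Laws with the same small-amplitude variance can therefore differ by powers of the condition number. When Bernoulli perturbations are used, Gaussian dither of radius $\beta(\kappa/A)^{1/4}$ is order-optimal and needs no extra measurements. The lower bounds concern the class (1). They do not cover matrix gains or nonlinear processing of the measurements.

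## APPENDIX

### A. Lower Bounds

Take orthonormal vectors $\mathbf a_1,\dots,\mathbf a_J$ and the function $\varphi$ from (2). Put $s_j=\langle\mathbf a_j,\mathbf x\rangle$, $\mathbf s=(s_j)$, and

$$f(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\sum_{j=1}^J\varphi(s_j). \tag{6}$$

We have $\varphi(0)=\varphi'(0)=0$ and $L/4\le\varphi''\le3L/4$. Hence $f$ satisfies Assumption 1, has minimizer $0$, and obeys $f(\mathbf x)\ge\frac\mu2\|\mathbf x\|^2+\frac L8\|\mathbf s\|^2$.

Write $R=\ell\sqrt J$, $\omega=\beta/\ell$ and $\eta_j=\langle\mathbf a_j,\Delta\rangle$. The subscript $\perp$ denotes projection onto the orthogonal complement of the $\mathbf a_j$.

**Lemma 1 (Hard Functions).** Let $m<\infty$ and $\lambda\in(0,1]$. One can choose $J$, $\mathbf a_j$ and $\ell$ so that:

1) the $\eta_j$ are independent;
2) $\frac d\omega\mathbb E[\Delta\sin\omega\eta_j]=\chi\mathbf a_j+\tau\mathbf u_j$, where $|\chi|\le1$, $0<\tau\le1$, and the $\mathbf a_i,\mathbf u_j$ together are orthonormal;
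3) $\tau\ge c\lambda^{m-2}$ and $R\ge c\beta/\lambda$;
4) $d\,\mathbb E[\|\Delta_\perp\|^2\langle\mathbf p,\Delta\rangle^2]\ge\nu^2\|\mathbf p\|^2$ for all $\mathbf p$, where $c\le\nu\le1$.

*Proof of Lemma 1:* By Cauchy–Schwarz and isotropy, the vector in 2) has norm at most $1$.

For a general law take $J=1$. The spherical gradient of $\mathbf a\mapsto\mathbb E\langle\mathbf a,\Delta\rangle^m$ is nonzero on a nonempty open set. Choose $\mathbf a_1$ there with $P(\Delta=\pm\mathbf a_1)=0$. Then $\mathbb E[\|\Delta_\perp\|^2\Delta\Delta^{\mathrm T}]$ is positive definite, which gives 4).

The spherical gradient of the $k$-th moment at $\mathbf a_1$ is $k\,\mathbb E[\Delta_\perp\eta_1^{k-1}]$. It vanishes for $k<m$ and is nonzero for $k=m$. Expanding the sine gives $\tau\ge c\omega^{m-2}$ for $\omega\le\omega_0(P)$. Take $\omega=\omega_0\lambda$.

For the Bernoulli law take $J=\lfloor d/2\rfloor$, $\omega=\lambda\sqrt{5d}$, and

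$$\mathbf a_j=\frac{2\mathbf e_{2j-1}+\mathbf e_{2j}}{\sqrt5},\qquad \mathbf u_j=\frac{\mathbf e_{2j-1}-2\mathbf e_{2j}}{\sqrt5}.$$

The vector in 2) equals

$$\frac{\sin2\lambda\cos\lambda\ \mathbf e_{2j-1}+\cos2\lambda\sin\lambda\ \mathbf e_{2j}}{\sqrt5\,\lambda}.$$

Hence $\tau=2\sin^3\lambda/(5\lambda)\ge\lambda^2/5$. Also $R^2\ge\beta^2/(15\lambda^2)$. Since $\langle\mathbf u_j,\Delta\rangle^2\ge1/(5d)$, we have $\|\Delta_\perp\|^2\ge1/10$, and $\nu^2=1/10$ works. ∎

For the uniform law we use $J=1$ and $\ell=\beta$, so that 2) holds with $\tau=0$.

In all cases, the noise-free estimate at a center $\mathbf x$ is

$$\mathbf g=d\Delta\,(\langle\mathbf p,\Delta\rangle+D),\qquad \mathbf p=\mu\mathbf x+\frac L2\sum_js_j\mathbf a_j,\qquad D=\varepsilon L\ell\sum_j\Big(\cos\frac{s_j}\ell\,\frac{\sin\omega\eta_j}\omega-\eta_j\Big). \tag{7}$$

The terms of the last sum are independent, centered, and bounded by $2|\eta_j|$. Therefore

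$$\mathbb E_\Delta D^2\le4\varepsilon^2L^2R^2/d. \tag{8}$$

The mean $\mathbf G=\mathbb E_\Delta\mathbf g$ has components

$$\langle\mathbf a_j,\mathbf G\rangle=\psi(s_j):=\Big(\mu+\frac L2\Big)s_j+\varepsilon L\ell\Big(\chi\cos\frac{s_j}\ell-1\Big), \tag{9}$$

$$\mathbf G_\perp=\mu\mathbf x_\perp+\mathbf b(\mathbf s),\qquad \mathbf b(\mathbf s)=\varepsilon L\ell\tau\sum_j\cos\frac{s_j}\ell\,\mathbf u_j. \tag{10}$$

Note that $L/4\le\psi'\le L$ and $\|\mathbf b(\mathbf s)\|\le b:=\varepsilon LR\tau$.

In proving lower bounds we may assume that $\mathbb E\|\tilde{\mathbf x}_n\|^2$ is bounded, since otherwise they are trivial. Then $\mathbf x_n$ and $\mathbf g_n$ also have bounded second moments.

Fix a Banach limit, that is, a positive, normalized, shift-invariant linear functional on bounded sequences. It never exceeds the upper limit. Let $M[Y]$ be the Banach limit of $\mathbb EY_n$, and put $\|Y\|_M=M[\|Y\|^2]^{1/2}$. If $k$ is summable and $Y$ has bounded second moments, truncation of $k$ shows that

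$$M[k*Y]=\Big(\sum_ik_i\Big)M[Y],\qquad\|k*Y\|_M\le\|k\|_1\|Y\|_M .$$

If $Y$ is a martingale difference sequence, then also $\|k*Y\|_M=\|k\|_2\|Y\|_M$.

**Lemma 2 (Steady-State Relations).** Run a linear SPSA algorithm with lag $\Lambda<\infty$ on (6), and put $X=\|\tilde{\mathbf x}_\perp\|_M$. Then

$$M[\mathbf g]=0,\qquad\|\mathbf g_\perp\|_M\le8\sqrt\Lambda\,\big(\mu X+\tfrac32b\big). \tag{11}$$

Moreover, $M[\mathbf g]=0$ alone implies that

$$\|\mathbf s\|_M>R\quad\text{or}\quad\mu X\ge b/2 . \tag{12}$$

*Proof of Lemma 2:* Let $\mathbf 1=(1,0,\dots)$, $\partial=(1,-1,0,\dots)$ and $K_0=0$. Define $T=\mu K*(\mathbf 1+\mu K)^{-1}$, where the inverse is with respect to convolution. Then (1) is equivalent to

$$\mu\tilde{\mathbf x}=-T*(\mathbf g-\mu\tilde{\mathbf x}). \tag{13}$$

Define $Q$ by $\mathbf 1-T=\partial*Q$. In the experiment defining the lag, (13) gives $\theta-\tilde{\mathbf x}=Q*\partial*\theta$. Hence $\Lambda=\|Q\|_1\ge Q_0=1$. It follows that $T$ is summable with sum $1$. Applying $M$ to (13) yields $M[\mathbf g]=0$.

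By (10) and the zero mean of the dither,

$$\xi_n=\mathbf g_{n,\perp}-\mu\tilde{\mathbf x}_{n,\perp}-\mathbf b(\mathbf s_n)$$

is a martingale difference sequence.

Let $N=\lceil4\Lambda\rceil\le5\Lambda$, and let $W$ be the convolution square of the uniform probability vector on $\{0,\dots,N-1\}$. Then

$$\|W\|_1=1,\quad\|W\|_2\ge(2N)^{-1/2},\quad\|\partial*W\|_1=2/N,\quad\|\partial*W\|_2=\sqrt2N^{-3/2}.$$

Since $W*T=W-Q*\partial*W$, we obtain

$$\|W*T\|_1\le\tfrac32,\qquad\|W*T\|_2\ge(8N)^{-1/2}\ge(40\Lambda)^{-1/2}.$$

By (13), $\mu W*\tilde{\mathbf x}_\perp=-W*T*(\mathbf b+\xi)$. Hence $\|\xi\|_M\le\sqrt{40\Lambda}\,(\mu X+\frac32b)$. Together with $\|\mathbf g_\perp\|_M\le\mu X+b+\|\xi\|_M$, this proves (11).

Finally, take the inner product of $M[\mathbf g]=0$ with $J^{-1/2}\sum_j\mathbf u_j$. Using (10) and $\cos t\ge1-t^2/2$, we get

$$\mu X\ge\frac bJ\sum_jM\Big[\cos\frac{s_j}\ell\Big]\ge b\Big(1-\frac{\|\mathbf s\|_M^2}{2R^2}\Big),$$

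which proves (12). ∎

*Proof of Theorem 1:* First let $m<\infty$.

a) Apply Lemma 1 with $\lambda=(A/\kappa)^{\gamma/2}$, so that $\kappa\tau^2\ge cA$ and $R^2\ge c\beta^2(\kappa/A)^\gamma$. Choose

$$\varepsilon=\frac\nu{128}\min\Big\{1,\sqrt{\frac A{\kappa\tau^2}}\Big\}.$$

Suppose that $\mu X<b/2$. Then $\|\mathbf s\|_M>R$ by (12). Since $\|\mathbf p\|\ge\frac L2\|\mathbf s\|$, relations (7), (8) and property 4) give

$$\|\mathbf g_\perp\|_M\ge\sqrt d\,LR\,(\nu/2-2\varepsilon)\ge\nu\sqrt d\,LR/4 .$$

On the other hand, (11) gives

$$\|\mathbf g_\perp\|_M\le16\sqrt{d\kappa/A}\;b\le\nu\sqrt d\,LR/8,$$

a contradiction. Therefore

$$\mu X^2\ge\frac{b^2}{4\mu}=\frac{\varepsilon^2\kappa\tau^2LR^2}4\ge cALR^2\ge cL\beta^2A^{1-\gamma}\kappa^\gamma .$$

b) Take $\lambda=\kappa^{-\gamma/2}$ and $\varepsilon=1/4$. By Jensen's inequality, $\mathcal E\ge\frac\mu2X^2+\frac L8\|\mathbf s\|_M^2$. Now (12) gives

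$$\mathcal E\ge\tfrac18\min\{LR^2,\ b^2/\mu\}\ge cL\beta^2\kappa^\gamma.$$

For the uniform law take $\varepsilon=1/4$, and recall that $J=1$, $\ell=\beta$ and $b=0$. The scalar factor in (7) is

$$\langle\mathbf p-\tfrac14L\beta\mathbf a_1,\Delta\rangle+\tfrac14L\beta\cos(s_1/\beta)\sin\eta_1 .$$

If $|s_1|\le\beta$, the coefficient of $\sin\eta_1$ is at least $L\beta/8$. Otherwise $\|\mathbf p-\frac14L\beta\mathbf a_1\|\ge L\beta/4$. The coordinates of $\Delta$ and the function $\sin\eta_1$ are linearly independent in $L^2(\|\Delta_\perp\|^2dP)$. Thus $\|\mathbf g_\perp\|_M\ge cL\beta$, and (11) gives $\mu X^2\ge cAL\beta^2$. This proves a).

For b), we have $M[\psi(s_1)]=0$ and $\chi=d\,\mathbb E[\eta_1\sin\eta_1]<1$. Hence $L\|\mathbf s\|_M\ge|\psi(0)|\ge cL\beta$, and $\mathcal E\ge cL\beta^2$. ∎

*Proof of Theorem 3:* Use Lemma 1 with $\lambda=1$, and take $\varepsilon=1/16$. Put

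$$q=\frac{1-\alpha}{1+\alpha},\qquad r=\frac{\alpha(H-h)}{1+\alpha},\qquad\Gamma=h+\frac r{1-q+hL}.$$

Condition (5) implies $dL\Gamma\le1/128$. The sum $\hat\theta_n+\mathbf z_n$ changes by $-(h+H)\mathbf g_n$ in each block and has bounded mean. Hence $M[\mathbf g]=0$, and (12) applies.

Let $\mathbf g'$ and $\mathbf G'$ list the components of $\mathbf g$ and $\mathbf G$ along the $\mathbf a_j$. Eliminating $\hat\theta$ and $\mathbf z$ from (3) gives

$$\pi_1=0,\qquad\pi_{n+1}=q\pi_n+\mathbf g'_n,\qquad\mathbf s_{n+1}=\mathbf s_n-h\mathbf g_n'-r\pi_{n+1}.$$

By (9), $\mathbf G'=\nabla\Psi(\mathbf s)$ for an $L$-smooth, $L/4$-strongly convex function $\Psi$. Its minimizer satisfies $\|\mathbf s^*\|\le4\varepsilon R$. Put

$$S=\|\mathbf g'\|_M,\qquad\Pi=\|\pi\|_M,\qquad Y=M\langle\mathbf G',\mathbf s-\mathbf s^*\rangle .$$

We use three stationarity relations of fluctuation–dissipation type, cf. [13].

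First, shift invariance applied to $\|\pi_n\|^2$ gives

$$2qM\langle\mathbf G',\pi\rangle=(1-q^2)\Pi^2-S^2.$$

Second, $\mathbf s_n-\mathbf s^*-\frac{rq}{1-q}\pi_n$ changes by $-(h+\frac r{1-q})\mathbf g'_n$. Shift invariance of its squared norm, combined with the first relation, gives

$$Y=\tfrac12hS^2+\tfrac12r(1+q)\Pi^2 .$$

In particular, $r\Pi^2\le2Y$ and $rqM\langle\mathbf G',\pi\rangle=(1-q)(Y-\frac12hS^2)-\frac12rS^2$.

Third, smoothness of $\Psi$ gives

$$0\le-(h+r)\|\mathbf G'\|_M^2-rqM\langle\mathbf G',\pi\rangle+Lh^2S^2+Lr^2\Pi^2 .$$

Substituting, and using $\|\mathbf G'\|_M^2\ge LY/4$, we find

$$\Big(\frac{hL}4+1-q-2rL\Big)Y\le\Big(\frac r2+\frac{(1-q)h}2+Lh^2\Big)S^2 .$$

The left coefficient is at least $(1-q+hL)/8$, and the right one is at most $\Gamma(1-q+hL)$. So $Y\le8\Gamma S^2$, and

$$\|\mathbf s-\mathbf s^*\|_M^2\le\frac{4Y}L\le\frac{S^2}{4dL^2}.$$

Suppose that $\mu X<b/2$. Then (7) and (8) give $S\le\sqrt d\,L(\|\mathbf s\|_M+\frac52\varepsilon R)$. Consequently

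$$\|\mathbf s\|_M\le\tfrac12\|\mathbf s\|_M+\tfrac54\varepsilon R+4\varepsilon R,$$

so $\|\mathbf s\|_M<R$, contradicting (12). Hence $X\ge b/(2\mu)\ge c\kappa\beta$, which is the claim for $\tilde{\mathbf x}_n$.

Finally, $\mathbb E[\hat\theta_{n+1,\perp}|\mathcal F_{n-1}]=(1-h\mu)\tilde{\mathbf x}_{n,\perp}-h\mathbf b(\mathbf s_n)$. Therefore $\|\hat\theta\|_M\ge(1-h\mu)X-hb\ge b/(4\mu)$. ∎

### B. Upper Bounds

Let $F_n^\rho(\mathbf x)=\mathbb E_\zeta F_n(\mathbf x+\zeta)$, with $\zeta$ as in (3), and let $\Phi_n(\mathbf x)=\mathbb E_UF_n^\rho(\mathbf x+\beta U)$. Here $U\sim P$ for the Bernoulli law, and $U$ is uniform in the unit ball otherwise. The functions $\Phi_n$ are $\mu$-strongly convex and $L$-smooth, and

$$\|\nabla\Phi_{n+1}-\nabla\Phi_n\|\le2\delta,\qquad\|\nabla\Phi_n-\nabla F_n\|\le L(\beta+\rho),$$

$$F_n^\rho\le\Phi_n\le F_n+\tfrac L2(\beta^2+\rho^2). \tag{14}$$

**Lemma 3 (Moments of the Estimate).** Under the hypotheses of Theorem 2,

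$$\|\mathbb E[\mathbf g_n|\mathcal F_{n-1}]-\nabla\Phi_n(\tilde{\mathbf x}_n)\|\le B,\qquad\mathbb E[\|\mathbf g_n\|^2|\mathcal F_{n-1}]\le6d\|\nabla\Phi_n(\tilde{\mathbf x}_n)\|^2+\Sigma^2, \tag{15}$$

where

$$B=CL\beta\min\{1,\beta/\rho\}^{m-3},\qquad\Sigma^2=CdL^2(\beta^2+\rho^2)+d^2\sigma^2/\beta^2.$$

For the uniform law one may take $B=0$.

*Proof of Lemma 3:* Drop the block index and put $e=f_{2n}-f_{2n-1}$, a $\delta$-Lipschitz function. Then

$$\mathbf g=d\Delta\Big(\langle\nabla F(\mathbf x),\Delta\rangle+Z(\Delta)+\frac{w(\Delta)}{2\beta}\Big),$$

where

$$Z(\mathbf u)=\frac{F(\mathbf x+\beta\mathbf u)-F(\mathbf x-\beta\mathbf u)}{2\beta}-\langle\nabla F(\mathbf x),\mathbf u\rangle,$$

$$w(\mathbf u)=v_{2n}-v_{2n-1}+\tfrac12[e(\mathbf x+\beta\mathbf u)+e(\mathbf x-\beta\mathbf u)].$$

The function $Z$ is odd and $w$ is even. So $w$ does not affect the mean and creates no cross term in the second moment. Also $|w(\Delta)|\le\sigma+\delta(\|\mathbf x-\theta\|+\beta)$.

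We claim that

$$d\,\mathbb E_\Delta Z^2\le CL^2\beta^2. \tag{16}$$

For a general law this follows from $|Z(\Delta)|\le L\beta/4$, since $C$ may depend on $d$. For the Bernoulli law, note that $\nabla Z$ is $L\beta$-Lipschitz and vanishes at $0$. Half the change of $Z$ when $\Delta_i$ is flipped is therefore at most $d^{-1/2}(|\partial_iZ(\Delta)|+L\beta d^{-1/2})$ in absolute value. The Poincaré inequality on the cube bounds the variance by the sum of the mean squares of these half-changes. This gives (16) with $C=4$.

Using $d\delta\le\mu\beta$ and $\mu\|\mathbf x-\theta\|\le\|\nabla F(\mathbf x)\|$, we obtain

$$\mathbb E_\Delta\|\mathbf g\|^2\le3d\|\nabla F(\mathbf x)\|^2+CdL^2\beta^2+d^2\sigma^2/\beta^2 .$$

Since $\|\nabla F(\mathbf x)-\nabla\Phi(\tilde{\mathbf x})\|\le L(\|\zeta\|+\beta+\rho)$, the second bound in (15) follows.

For the first bound, symmetry gives

$$\mathbb E[\mathbf g|\mathcal F_{n-1}]=\frac d\beta\,\mathbb E_\Delta[\Delta F^\rho(\tilde{\mathbf x}+\beta\Delta)]. \tag{17}$$

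By (16), this vector is within $CL\beta$ of $\nabla F^\rho(\tilde{\mathbf x})$, and hence of $\nabla\Phi(\tilde{\mathbf x})$. For $\rho>0$, differentiating the Gaussian density gives, in any unit direction,

$$|\partial^{j+2}F^\rho|\le\sqrt{j!}\,L(\sqrt d/\rho)^j. \tag{18}$$

For the uniform law, (17) equals $\nabla\Phi(\tilde{\mathbf x})$ by the divergence theorem, as in [6].

For a general law, expand $F^\rho$ in (17) to degree $m-2$. The polynomial part involves moments of degree at most $m-1$, so it is the same as for the uniform law. By (18), the remainders contribute at most $CL\beta(\beta/\rho)^{m-3}$.

For the Bernoulli law, fix all coordinates of $\Delta$ except the $i$-th. The $i$-th coordinate of (17) then averages $\partial_iF^\rho$ along an edge of length $2\beta/\sqrt d$, while $\partial_i\Phi$ averages it over the two endpoints. The trapezoid error is at most $\frac{\beta^2}{3d}\cdot\frac{L\sqrt d}\rho$. The norm of the error vector is thus at most $L\beta^2/(3\rho)$. ∎

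The next lemma adapts the standard Lyapunov argument for acceleration under a growth condition, cf. [14], to bias and drift.

**Lemma 4 (Lyapunov Inequality).** Let $\Phi_n$ be $\mathcal F_0$-measurable, $\mu$-strongly convex and $L$-smooth, with minimizers $\mathbf x_n^*$ and $\|\nabla\Phi_{n+1}-\nabla\Phi_n\|\le2\delta$. Suppose that (4) and (15) hold, and put

$$V_n=\Phi_n(\hat\theta_n)-\min\Phi_n+\tfrac\mu4\|\mathbf z_n-\mathbf x_n^*\|^2 .$$

Then $\Phi_n(\tilde{\mathbf x}_n)-\min\Phi_n\le3V_n$ and, with an absolute constant $C$,

$$\mathbb EV_{n+1}\le(1-\tfrac\alpha4)\mathbb EV_n+\frac C\mu\Big(\alpha^2\Sigma^2+\alpha B^2+\frac{\delta^2}\alpha\Big).$$

*Proof of Lemma 4:* Drop the index $n$. Smoothness gives

$$\Phi(\tilde{\mathbf x})-\min\Phi\le2V+L\alpha^2\|\mathbf z-\hat\theta\|^2\le(2+12\kappa\alpha^2)V\le3V.$$

Let $V^+$ be $V_n$ evaluated at $(\hat\theta_{n+1},\mathbf z_{n+1})$, and put

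$$\mathbf w=(1-\alpha)\mathbf z+\alpha\tilde{\mathbf x}-\mathbf x^*,\qquad\mathbf p=\nabla\Phi(\tilde{\mathbf x}).$$

By smoothness and (4),

$$V^+\le\Phi(\tilde{\mathbf x})-\min\Phi+\tfrac\mu4\|\mathbf w\|^2-\langle\mathbf g,h\mathbf p+\alpha\mathbf w\rangle+\frac{3\alpha^2}{2\mu}\|\mathbf g\|^2 .$$

We have $\alpha\mathbf w=\alpha(\tilde{\mathbf x}-\mathbf x^*)+(1-\alpha)(\tilde{\mathbf x}-\hat\theta)$. Strong convexity therefore gives

$$\Phi(\tilde{\mathbf x})-\min\Phi-\alpha\langle\mathbf p,\mathbf w\rangle\le(1-\alpha)(\Phi(\hat\theta)-\min\Phi)-\tfrac{\alpha\mu}2\|\tilde{\mathbf x}-\mathbf x^*\|^2 .$$

In conditional expectation, the bias contributes at most

$$B(h\|\mathbf p\|+\alpha\|\mathbf w\|)\le\tfrac h2\|\mathbf p\|^2+\tfrac{\alpha\mu}8\|\mathbf w\|^2+3\alpha B^2/\mu .$$

The total coefficient of $\|\mathbf p\|^2$ is $-h/2+9d\alpha^2/\mu\le0$. Since $\|\mathbf w\|^2\le(1-\alpha)\|\mathbf z-\mathbf x^*\|^2+\alpha\|\tilde{\mathbf x}-\mathbf x^*\|^2$, we get

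$$\mathbb EV^+\le(1-\tfrac\alpha2)\mathbb EV_n+3(\alpha^2\Sigma^2+\alpha B^2)/\mu .$$

Finally, $\Phi_{n+1}-\Phi_n$ is $2\delta$-Lipschitz and $\|\mathbf x^*_{n+1}-\mathbf x_n^*\|\le2\delta/\mu$. Thus

$$V_{n+1}\le V^++2\delta\|\hat\theta_{n+1}-\mathbf x_n^*\|+\delta\|\mathbf z_{n+1}-\mathbf x_n^*\|+\frac{5\delta^2}\mu\le(1+\tfrac\alpha4)V^++\frac{30\delta^2}{\alpha\mu}.$$

Combining the last two inequalities proves the lemma. ∎

*Proof of Theorem 2:* By (14) and Lemma 4,

$$\mathcal E\le3\limsup_n\mathbb EV_n+\tfrac L2(\beta^2+\rho^2),\qquad\limsup_n\mathbb EV_n\le\frac C\mu\Big(\alpha\Sigma^2+B^2+\frac{\delta^2}{\alpha^2}\Big).$$

Substituting $B$ and $\Sigma$ from Lemma 3 gives the bound on $\mathcal E$.

For the lag, apply Lemma 4 to $\Phi_n=\frac\mu2\|\cdot-\theta_n\|^2$ with exact gradients. Here $B=\Sigma=0$, $2\delta=\mu$ and $V_1\le\mu$. Hence $V_n\le C\mu/\alpha^2$ for all $n$, and $\Lambda\le C_0/\alpha$. ∎

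*Proof of Corollary 1:* By Jensen's inequality and strong convexity, the expected loss is at least $\frac\mu2\mathbb E\|\tilde{\mathbf x}_n-\theta\|^2$. So Theorem 1a gives the lower bound for both criteria. With the stated $\alpha$ and $\rho$, the lag is at most $d\kappa/A$, and each of the first two terms in Theorem 2 is at most $CL\beta^2A^{1-\gamma}\kappa^\gamma$. ∎

### C. Slow Drift

*Proof of Corollary 2:* Put

$$E(\beta)=\kappa^\gamma L\beta^2+\mu^{-1}(d^2\sigma^2\delta/\beta^2)^{2/3}.$$

Its minimum has the claimed order and is attained at $\beta$ proportional to $\delta^{1/5}$. At this $\beta$, take $\alpha=(\beta\delta/(d\sigma))^{2/3}$ and $\rho^2=\kappa^\gamma\beta^2$. For small $\delta$ we have $d\delta\le\mu\beta$ and $\alpha\le1/(384d\kappa)$. Theorem 2 then gives $\mathcal E\le CE(\beta)$.

For the lower bound, let $\beta$ be arbitrary. Theorem 1b supplies the first term of $E(\beta)$. If $\beta\delta>d\sigma$, that term alone exceeds the claimed order for small $\delta$. So assume $\beta\delta\le d\sigma$.

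We use the van Trees inequality [15]. For an absolutely continuous likelihood, and an absolutely continuous prior vanishing at the ends of its support, the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the mean Fisher information. The density $p_r(u)=r^{-1}\cos^2(\pi u/(2r))$ on $[-r,r]$ has information $\pi^2/r^2$.

Let $N=\lceil(d\sigma/(\beta\delta))^{2/3}\rceil$ and $r=\delta N/(2\mu\sqrt d)$. Draw all coordinates of $\theta_0,\theta_N,\theta_{2N},\dots$ independently from $p_r$, and interpolate linearly between these times. Set $f_{2n-1}=f_{2n}=\frac\mu2\|\cdot-\theta_n\|^2$ and $v_{2n-1}=0$, and draw the $v_{2n}$ independently from $p_\sigma$. Assumptions 1–3 hold.

Condition on the perturbations, the algorithm's random seed, and all the drawn coordinates except one coordinate of $\theta_{jN}$. Then $\mathbf x_{jN}$ is a function of the observations $v_{2n}-2\beta\mu\langle\theta_n,\Delta_n\rangle$, $n<jN$. Their Fisher information about the remaining coordinate has mean at most $4\pi^2\beta^2\mu^2N/(d\sigma^2)$. Applying the van Trees and Jensen inequalities and summing over coordinates gives

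$$\mathcal E\ge\frac1{8\pi^2\mu}\Big(\frac{\beta^2N}{d^2\sigma^2}+\frac1{\delta^2N^2}\Big)^{-1}\ge\frac{(d^2\sigma^2\delta/\beta^2)^{2/3}}{24\pi^2\mu}.$$

Thus the worst-case loss is at least $cE(\beta)$.

For the undithered algorithms, repeat the argument with $\rho=0$ and with Theorem 3 in place of Theorem 1b. This replaces $\kappa^\gamma$ by $\kappa$. ∎
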